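# A Short Proof that SortMPNN is Lower Lipschitz in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Dym proved that SortMPNN, a message passing network that aggregates by sorting, is lower Lipschitz in expectation with respect to the Tree Mover's Distance, at every depth and even at width one. Their proof carries a favorable random event through the network, conditioning twice in each layer.

We give a shorter proof in which the induction is deterministic. Once the sorting permutations are frozen, the difference between two outputs is a polynomial in the weights, and the absolute values of its coefficients add up like the cost of a matching between computation trees. One compactness argument then gives the theorem. The proof treats all widths together and needs a weaker assumption on the padding vectors. We also obtain a short proof of their sharp Hölder exponent for ReLU sums on multisets.

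## 1 Introduction

Permutation invariant networks are standard tools for learning on multisets and graphs. Suitable message passing neural networks (MPNNs) distinguish exactly the graphs that the Weisfeiler–Lehman test distinguishes (Xu et al., 2019; Morris et al., 2019). Distinct embeddings can nevertheless be too close to be useful.

To measure this effect, Davidson & Dym (2025), henceforth [DD], compare the distance between two inputs with the expected distance between their embeddings under random weights. Their main theorem says that for SortMPNN the second quantity is at least a constant multiple of the first.

The difficulty is that such bounds cannot simply be composed along an MPNN, as a counterexample in [DD, Appendix F.2] shows. A layer may separate each pair of nodes on average without ever separating all the relevant pairs together. The original proof therefore maintains an event on which all node pairs are separated simultaneously. We avoid this bookkeeping by treating the weights as formal variables until the last step.

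**Main results: multisets.** We reprove that ReLU sums have lower-Hölder exponent $(p+1)/p$ in expectation [DD, Theorem 3.1]. The argument rests on the fact that a ReLU sum has integer slopes as a function of its bias. It needs neither the composition lemma of [DD] nor the embedding theorem of Balan et al. (2022).

**Main results: MPNNs.** We reprove the SortMPNN theorem [DD, Theorems 4.3 and F.3], for node and graph embeddings, all depths, all widths and all $p\ge1$. The proof consists of Appendices A and C.1 and uses no external result. Table 1 compares it with the original.

*Table 1: The two proofs of the SortMPNN theorem at depth $K$.*

| | [DD] | This paper |
|---|---|---|
| Randomness | small-ball and union bounds, applied conditionally $2K+2$ times | compactness, applied once |
| Induction on layers | an event covering all node pairs | a deterministic identity |
| Property of sorting | it gives an optimal matching | it permutes its input |
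| Padding | a lemma on the sets of attainable features | the constant term of a polynomial |
| Width | written for width one | arbitrary |

**Notation.** We write $a\sim S^{d-1}$ and $b\sim[-R,R]$ for independent uniform samples. For a cost function $D$ and two lists of length $n$, set
$$\mathcal W_D(U,U')=\min_{\tau\in S_n}\sum_{j=1}^n D(u_j,u'_{\tau(j)}).$$

## 2 General framework

We first recall the notion of stability from [DD], and then state the lemma on which both of our proofs rely.

### 2.1 Stability in expectation

**Definition 2.1.** Let $p\ge1$, and let $f(x;w)$ be a vector-valued function of a point $x$ in a pseudometric space $(X,d_X)$ and a random parameter $w$. We call $f$ *$\alpha$ lower-Hölder in expectation* if, for some $c>0$,
$$\mathbb E_w\|f(x;w)-f(x';w)\|_p^p\ge c\,d_X(x,x')^{\alpha p}\qquad\text{for all }x,x'\in X.$$
When $\alpha=1$, we call $f$ *lower Lipschitz in expectation*. It is *uniformly Lipschitz* if the maps $f(\cdot;w)$ have a common Lipschitz constant.

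### 2.2 Polynomials in the weights

Suppose that $w$ consists of finitely many independent *blocks*, each uniform on a unit sphere. A block in $S^0=\{\pm1\}$ is a sign. We always condition on the signs and regard them as constants. None of our bounds depends on their values. The coordinates of the remaining blocks are our variables.

Let $\mathcal P$ be the finite-dimensional space of polynomials that have degree at most one in each block. Let $\|P\|$, without a subscript, be the sum of the absolute values of the coefficients of $P$. For a vector of polynomials, we add the norms of the entries.

If $m_1,\dots,m_t$ are distinct monomials in variables that do not occur in $P_1,\dots,P_t$, then no terms combine in the following sum, and so
$$\Big\|\sum_{i=1}^t\pm m_iP_i\Big\|=\sum_{i=1}^t\|P_i\|.\tag{1}$$

The next lemma says that choosing among boundedly many large polynomials cannot give a small expected value, even if the choice depends on $w$.

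**Lemma 2.2.** *For every $N\in\mathbb N$ and $q>0$ there is $\kappa\in(0,1]$, depending only on $N$, $q$ and the block dimensions, such that*
$$\mathbb E_w\min_{j\le N}|P_j(w)|^q\ge\kappa\min_{j\le N}\|P_j\|^q\qquad\text{for all }P_1,\dots,P_N\in\mathcal P.$$

The proof is in Appendix A. Repetitions are allowed, so the same $\kappa$ works for fewer than $N$ polynomials.

## 3 Multiset Hölder stability

**Standing assumptions.** From now on $n,d\in\mathbb N$, $p\ge1$, the set $\Omega\subset\mathbb R^d$ is compact and nonempty, and $z\in\mathbb R^d\setminus\Omega$.

Consider multisets of at most $n$ elements of $\Omega$. The distance $W_1^z(X,Y)$ is obtained by padding both multisets with copies of $z$ to size $n$ and taking $\mathcal W_D$ for $D(x,y)=\|x-y\|_1$. The ReLU sum is
$$m_{\rm ReLU}(X;a,b)=\sum_{x\in X}{\rm ReLU}(a\cdot x-b).$$

**Theorem 3.1** ([DD, Theorem 3.1]). *Let $a\sim S^{d-1}$ and $b\sim[-R,R]$. Then $m_{\rm ReLU}$ is uniformly Lipschitz with respect to $W_1^z$, and the following hold.*

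1. *If $\|x\|_2<R$ on $\Omega$, it is $\frac{p+1}{p}$ lower-Hölder in expectation.*
2. *If $n\ge2$ and $\Omega$ contains a segment, no smaller exponent is possible.*

The hypothesis of the second part is implicit in the original proof. Some such hypothesis is needed, since for finite $\Omega$ all exponents are equivalent.

**Proof idea: integer slopes.** The difference of two ReLU sums is piecewise affine in $b$, and its slope is a difference of two counts. A nonzero slope therefore has absolute value at least one. An affine piece of length $L$ with such a slope contributes at least a constant times $L^{p+1}$ to the $p$-th moment. Lemma 2.2 shows that, on average, some such piece has length at least a constant times $W_1^z(X,Y)$. The details are in Appendix B.

## 4 MPNN Hölder stability

### 4.1 The metric and the network

Let $G_{\le n}(\Omega)$ be the set of graphs with at most $n$ nodes and node features $x_v\in\Omega$. Introduce a symbol $*$, the *blank*, which has feature $x_*=z$ and no neighbors. We write $\mathcal N_v$ for the list of neighbors of $v$, and $V_G$ for the list of nodes of $G$, both padded with blanks to length $n$.

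For $u,v$ that are blanks or nodes, possibly of different graphs, define
$$TD_0(u,v)=\|x_u-x_v\|_p,\qquad TD_k(u,v)=\|x_u-x_v\|_p+\mathcal W_{TD_{k-1}}(\mathcal N_u,\mathcal N_v).\tag{2}$$
This is the distance between the depth-$k$ computation trees of $u$ and $v$. The Tree Mover's Distance of Chuang & Jegelka (2022), in the form used by [DD], is
$$TMD^{(K)}(G,\hat G)=\mathcal W_{TD_K}(V_G,V_{\hat G}).$$

SortMPNN with depth $K$ and widths $W_1,\dots,W_{K+1}$ starts from $x_v^{(0)}=x_v$. At layer $k$ the blank carries a fixed padding vector $x_*^{(k)}=z_k$, where $z_0=z$. The nodes are updated for $k=1,\dots,K$, and then read out, as follows:
$$\begin{aligned}
&\textit{AGGREGATE:}&&c_{v,i}^{(k)}=b_i^{(k)}\cdot{\rm sort}\big(a_i^{(k)}\cdot x_u^{(k-1)}:u\in\mathcal N_v\big),&&i\le W_k,\\
&\textit{COMBINE:}&&x_v^{(k)}=A^{(k)}x_v^{(k-1)}+B^{(k)}c_v^{(k)},\\
&\textit{READOUT:}&&f_i(G;w)=b_i^{(K+1)}\cdot{\rm sort}\big(a_i^{(K+1)}\cdot x_v^{(K)}:v\in V_G\big),&&i\le W_{K+1}.
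\end{aligned}$$
The blocks of $w$ are the vectors $a_i^{(k)},b_i^{(k)}$ and the rows of the matrices $[A^{(k)}\ B^{(k)}]$. The feature dimensions are arbitrary. We also allow the *thin* variant of [DD, Appendix F.1], in which $W_k=1$ and $c_v^{(k)}$ is the whole sorted vector.

### 4.2 Stability analysis

**Theorem 4.1** ([DD, Theorems 4.3 and F.3]). *Fix any depth $K\ge0$, any widths, and nonzero padding vectors $z_1,\dots,z_K$. There is $c>0$ such that the following hold for all $G,\hat G\in G_{\le n}(\Omega)$.*

1. ***Node embeddings.*** *For all nodes $u$ of $G$ and $v$ of $\hat G$, and all $0\le k\le K$,*
$$\mathbb E_w\|x_u^{(k)}-x_v^{(k)}\|_p^p\ge c\,TD_k(u,v)^p.$$
2. ***Graph embeddings.***
$$\mathbb E_w\|f(G;w)-f(\hat G;w)\|_p^p\ge c\,TMD^{(K)}(G,\hat G)^p.$$

The original statement assumes that $z_k$ is not attainable as a node feature at layer $k$, for any graph and any weights. This implies our assumption. Indeed, for $k\ge1$ the feature $0$ is attainable: take the rows of $[A^{(k)}\ B^{(k)}]$, which have at least two entries, orthogonal to $(x_v^{(k-1)},c_v^{(k)})$.

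The case $K=0$ is the lower bound for sort-based multiset functions [DD, Theorem 3.4]. For completeness, Appendix C.2 recalls the matching upper bound.

**Proof idea: freezing the sorts.** Take $K=0$, $d=1$, $a=1$ and the multisets $\{\!\{s_1,s_2\}\!\}$ and $\{\!\{t_1,t_2\}\!\}$. If we replace the two sorts by arbitrary permutations $\sigma,\tau$, the output difference becomes
$$b_1(s_{\sigma(1)}-t_{\tau(1)})+b_2(s_{\sigma(2)}-t_{\tau(2)}).$$
Its coefficient norm is the cost of some matching, and hence at least the optimal cost. Each further layer brings new variables, so (1) gives the same conclusion level by level along the computation trees. The true network selects one of boundedly many such polynomials, and Lemma 2.2 applies. The details are in Appendix C.1.

## 5 Related work

**Sorting.** Reducing to finitely many sorting permutations is an established idea for a single multiset layer. It appears in Balan et al. (2022), and Weighill (2023) bounds the sliced Wasserstein distance from below by partitioning the sphere according to the induced matching. Dym et al. (2025) give quantitative distortion bounds in that setting. We freeze the permutations of all layers together.

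**Bi-Lipschitz MPNNs.** Theorems 3.1 and 4.1 are due to [DD], apart from the weaker padding assumption. Sverdlov et al. (2024) prove a stronger conclusion for wide networks: FSW-GNN with feature dimension at least $2nd+2$ is bi-Lipschitz for almost all weights. They note that their method also applies to SortMPNN. It combines the finite witness theorem of Amir et al. (2023) with piecewise linearity in the input features, and their theorem does not cover narrow networks. Our view of the Tree Mover's Distance as a single matching between padded trees is that of Vasileiou et al. (2024).

**Random polynomials.** Encoding a combinatorial object as a polynomial and evaluating it at a random point is the classical fingerprinting technique (Motwani & Raghavan, 1995, Chapter 7). Lemma 2.2 is a soft relative of anti-concentration inequalities such as that of Carbery & Wright (2001), and is proved like the equivalence of norms in finite dimension. What we add is that the coefficient norm of a frozen network follows the recursion (2).

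## 6 Summary and limitations

The stability of SortMPNN follows from an identity for coefficient norms and one compactness argument. The lower bound uses nothing about sorting except that it permutes its input.

The price of compactness is that our constant is not explicit, whereas one could extract an explicit constant from the original proof. We have not revisited the analysis in [DD] of adaptive ReLU, or its counterexamples for smooth activations and deep sum-based networks.

## References

T. Amir, S. J. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

R. Balan, N. Haghani and M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546, 2022.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

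C.-Y. Chuang and S. Jegelka. Tree Mover's Distance: Bridging graph metrics and stability of graph neural networks. *NeurIPS*, 2022.

[DD] Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025. arXiv:2406.06984.

N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

R. Motwani and P. Raghavan. *Randomized Algorithms*. Cambridge University Press, 1995.

Y. Sverdlov, Y. Davidson, N. Dym and T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv:2410.09118, 2024.

A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie and C. Morris. Covered Forest: Fine-grained generalization analysis of graph neural networks. arXiv:2412.07106, 2024.

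T. Weighill. Coarse embeddings of quotients by finite group actions. arXiv:2310.09369, 2023.

K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Proof of Lemma 2.2

Every nonzero $P\in\mathcal P$ is almost surely nonzero. This is clear for constants, and we induct on the number of blocks. Write $P=Q_0+\sum_s\xi_sQ_s$, where $\xi$ is the last block. Almost surely, some $Q_s$ does not vanish at the earlier blocks. The zeros of $P$ in $\xi$ then lie in a hyperplane, which meets the sphere in a null set because $\xi$ is not a sign.

It follows that
$$\Phi(P_1,\dots,P_N)=\mathbb E_w\min_j|P_j(w)|^q$$
is positive on the compact set $\|P_1\|=\dots=\|P_N\|=1$. Since $|P(w)|\le\|P\|$, the function $\Phi$ is continuous and at most one there. Let $\kappa$ be its minimum.

The lemma is trivial if some $P_j$ is zero. Otherwise,
$$\Phi(P_1,\dots,P_N)\ge\Phi\Big(\frac{P_1}{\|P_1\|},\dots,\frac{P_N}{\|P_N\|}\Big)\min_j\|P_j\|^q\ge\kappa\min_j\|P_j\|^q.\qquad\square$$

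## B Multiset proofs

*Proof of Theorem 3.1.* Let $\rho=\max_{x\in\Omega}\|x\|_2$ and $\Delta(b)=m_{\rm ReLU}(X;a,b)-m_{\rm ReLU}(Y;a,b)$.

**Lower-Hölder bound.** Fix $a$. The projections $a\cdot x_j$ and $a\cdot y_j$ cut $[-R,R]$ into at most $2n+1$ intervals. On each of them $\Delta$ is affine, with integer slope
$$\#\{j:a\cdot y_j>b\}-\#\{j:a\cdot x_j>b\}.$$
Let $\ell(a)$ be the total length of the intervals with nonzero slope. If $\ell(a)>0$, one of them has length $L\ge\ell(a)/(2n+1)$. Its slope has absolute value at least one, so $|\Delta|\ge L/4$ on at least half of it. Hence
$$\mathbb E_b|\Delta(b)|^p\ge\frac1R\Big(\frac{\ell(a)}{8n+4}\Big)^{p+1}.$$
It remains to bound $\mathbb E_a\,\ell(a)^{p+1}$ below by a constant times $W_1^z(X,Y)^{p+1}$.

If $|X|\ne|Y|$, the slope is nonzero on $(-R,-\rho)$. Thus $\ell(a)\ge R-\rho>0$, which suffices because $W_1^z$ is bounded.

Suppose that $|X|=|Y|\ge1$. For each matching $\tau$, let $h_\tau$ be a vector of largest $\ell_1$ norm among the $x_j-y_{\tau(j)}$. Then $\|h_\tau\|_1\ge W_1^z(X,Y)/n$. If $b$ lies strictly between the $j$-th largest projection of $X$ and that of $Y$, one of the two counts is at least $j$ and the other is less than $j$. Considering the matching that pairs projections of equal rank, we obtain
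$$\ell(a)\ge\min_\tau|a\cdot h_\tau|.$$
The polynomial $a\cdot h_\tau$ has norm $\|h_\tau\|_1$, so Lemma 2.2 with $N=n!$ and $q=p+1$ gives the bound.

The two remaining assertions are proved as in [DD].

**Sharpness.** Take $X=\{\!\{x,x\}\!\}$ and $Y=\{\!\{x-\epsilon e,x+\epsilon e\}\!\}$ in a segment of $\Omega$, with $\|e\|_2=1$. For small $\epsilon$ we have $W_1^z(X,Y)\ge\epsilon$. On the other hand,
$$|\Delta(b)|=\max\{\epsilon|a\cdot e|-|a\cdot x-b|,\,0\},$$
so $\mathbb E|\Delta|^p\le\epsilon^{p+1}/R$. Letting $\epsilon\to0$ forces $\alpha p\ge p+1$.

**Uniform Lipschitz bound.** If $|X|=|Y|$, padding both multisets with $z$ does not change $\Delta$. Since ReLU is 1-Lipschitz, $|\Delta|\le W_1^z(X,Y)$. Otherwise $|\Delta|\le n(\rho+R)$, while $W_1^z(X,Y)\ge\min_{x\in\Omega}\|x-z\|_1>0$. $\square$

## C MPNN proofs

### C.1 Proof of Theorem 4.1

Regard $G$ and $\hat G$ as disjoint. Since $\Omega$ is bounded, (2) gives a bound $M$ on $TD_0,\dots,TD_K$ that does not depend on the graphs. Choose $\gamma\in(0,1]$ with $\gamma M\le\|z_k\|_1$ for $1\le k\le K$.

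**Step 1: freezing.** Replace each occurrence of sort, in the computations on $G$ and $\hat G$, by an arbitrary fixed permutation. We call the result a *frozen network*. There are at most $N$ frozen networks, where $N$ depends only on $n$, $K$ and the widths.

Fix one of them, with features $y_v^{(k)}$ and outputs $g(G),g(\hat G)$. At a layer $k\ge1$, let $v(i,1),\dots,v(i,n)$ be the order in which channel $i$ lists $\mathcal N_v$. Omitting the layer index on the weights, coordinate $r$ at a node $v$ is
$$y_{v,r}^{(k)}=\sum_sA_{rs}\,y_{v,s}^{(k-1)}+\sum_{i,j,s}B_{ri}b_{ij}a_{is}\,y_{v(i,j),s}^{(k-1)}.\tag{3}$$
In the thin variant, read $B_{rj}$ for $B_{ri}b_{ij}$.

Up to sign, the factors $A_{rs}$ and $B_{ri}b_{ij}a_{is}$ are distinct nonconstant monomials in the variables of layer $k$, with at most one variable from each block. Signs cause no coincidences: a row of $[A\ B]$ is never a sign, and if $a_i$ or $b_i$ is a sign, then the corresponding index $s$ or $j$ takes only one value. Consequently $y_{v,r}^{(k)}$ belongs to $\mathcal P$ and has no constant term. For any two nodes $u,v$, (1) gives
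$$\|y_{u,r}^{(k)}-y_{v,r}^{(k)}\|=\|y_u^{(k-1)}-y_v^{(k-1)}\|+\sum_{i,j}\|y_{u(i,j)}^{(k-1)}-y_{v(i,j)}^{(k-1)}\|.\tag{4}$$

**Step 2: the coefficients dominate the metric.** We claim that for all nodes or blanks $u,v$,
$$\|y_u^{(k)}-y_v^{(k)}\|\ge\gamma\,TD_k(u,v).$$
For $k=0$ this follows from $\|\cdot\|_1\ge\|\cdot\|_p$. Let $k\ge1$.

If both $u$ and $v$ are blank, both sides vanish. If exactly one is blank, the difference has constant term $\pm z_k$, so its norm is at least $\gamma M$. If neither is blank, keep only $i=1$ in (4) and use the induction hypothesis:
$$\|y_{u,1}^{(k)}-y_{v,1}^{(k)}\|\ge\gamma\Big(TD_{k-1}(u,v)+\sum_jTD_{k-1}\big(u(1,j),v(1,j)\big)\Big)\ge\gamma\,TD_k(u,v).\tag{5}$$
The last inequality holds because $TD_{k-1}(u,v)\ge\|x_u-x_v\|_p$ and the sum is the cost of a matching between $\mathcal N_u$ and $\mathcal N_v$. This proves the claim.

Let the first readout channel list $V_G$ as $(v_j)$ and $V_{\hat G}$ as $(\hat v_j)$. Applying (1) to its monomials $b_{1j}a_{1s}$ gives
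$$\|g_1(G)-g_1(\hat G)\|=\sum_j\|y_{v_j}^{(K)}-y_{\hat v_j}^{(K)}\|\ge\gamma\,TMD^{(K)}(G,\hat G).\tag{6}$$

**Step 3: taking the expectation.** At each $w$, the true network agrees with some frozen network, namely the one that uses the permutations performed by its sorts at $w$. By Lemma 2.2 and (6),
$$\mathbb E_w\|f(G;w)-f(\hat G;w)\|_p^p\ge\mathbb E_w\min_{g\text{ frozen}}|g_1(G;w)-g_1(\hat G;w)|^p\ge\kappa\gamma^p\,TMD^{(K)}(G,\hat G)^p.$$
Using (5) in place of (6) proves the node bound for $k\ge1$. For $k=0$ it holds by definition. Both claims therefore hold with $c=\kappa\gamma^p$. $\square$

**Remark C.1 (zero padding).** For graphs without self-loops, no assumption on $z_1,\dots,z_K$ is needed. Every $\mathcal N_v$ then contains a blank, so for a node $v$ and $k\ge1$, (1) and (3) give
$$\|y_v^{(k)}-z_k\|\ge\|y_v^{(k)}\|\ge\|y_v^{(1)}\|\ge\|x_v\|_1+\|z\|_1\ge\min_{x\in\Omega}\|x-z\|_1>0.$$
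This minimum can replace $\|z_k\|_1$ in the choice of $\gamma$. In particular, when $0\notin\Omega$ the theorem holds with all padding vectors equal to zero, an option that [DD, Appendix G.2] considers experimentally.

### C.2 The upper bound

SortMPNN is also uniformly Lipschitz. This is a case of [DD, Theorem 4.1], and we recall its argument. Sorting is permutation invariant and 1-Lipschitz in the maximum norm. Thus, for unit vectors $a,b$, lists $(\xi_j),(\xi'_j)$ of length $n$, and any $\tau\in S_n$,
$$\big|b\cdot{\rm sort}(a\cdot\xi_j)_j-b\cdot{\rm sort}(a\cdot\xi'_j)_j\big|\le\sqrt n\sum_j\|\xi_j-\xi'_{\tau(j)}\|_2.\tag{7}$$

We show by induction that $\|x_u^{(k)}-x_v^{(k)}\|_2\le C_k\,TD_k(u,v)$ for all weights and all nodes or blanks $u,v$. The cases $k=0$ and $u=v=*$ are immediate. For a node and a blank, the left side is uniformly bounded, while $TD_k(u,v)\ge\min_{x\in\Omega}\|x-z\|_p>0$.

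For two nodes, (7) and the induction hypothesis bound the left side by a constant times
$$TD_{k-1}(u,v)+\mathcal W_{TD_{k-1}}(\mathcal N_u,\mathcal N_v)\le2\,TD_k(u,v).$$
Here we used $TD_{k-1}\le TD_k$, which follows inductively from (2). Applying (7) to the readout gives the bound for graph embeddings. $\square$
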